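\documentclass[fleqn,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\dint}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\title{An asymptotically sharp, dimension-invariant Dvoretzky--Kiefer--Wolfowitz inequality for the spatial distribution function and the spatial depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Delta_n$ be the uniform error of the empirical spatial distribution function on a separable Hilbert space. We prove that $\P(\sqrt n\Delta_n>t)\le 12e^{-t^2/2}$ for every sample size, dimension and distribution, and that the worst case of this probability is $(2+o(1))e^{-t^2/2}$ as $t\to\infty$. Both constants of Massart's univariate inequality are thus asymptotically correct, uniformly in the dimension. At moderate $t$, the factor $2$ fails in high dimension. We also lower the constant in the known bound on $\sqrt n\,\E\Delta_n$ from $4\sqrt\pi\approx7.09$ to $2.14$, where no value below $1.737$ is possible, and we obtain the faster uniform rate $\sqrt{r/n}$ for the spatial depth of points with depth at most $r\ge 1/n$.
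\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be independent with common law $P$ on a real separable Hilbert space $\mathbb H\neq\{0\}$, for instance $\R^d$, and let $P_n$ be their empirical measure. Write $\mathcal S_v=v/\|v\|$ for the spatial sign, with $\mathcal S_0=0$. The spatial distribution function and its estimator are
\[S_x=\int\mathcal S_{x-w}\dint P(w),\qquad \widehat S_x=\frac1n\sum_{i=1}^n\mathcal S_{x-X_i},\qquad x\in\mathbb H.\]
They give the spatial depths $D_S(x,P)=1-\|S_x\|$ and $D_S(x,P_n)=1-\|\widehat S_x\|$. We study the errors
\[\Delta_n=\sup_{x\in\mathbb H}\|\widehat S_x-S_x\|,\qquad \Delta_n^D=\sup_{x\in\mathbb H}|D_S(x,P_n)-D_S(x,P)|,\]
which satisfy $\Delta_n^D\le\Delta_n\le2$. Suprema of this kind are universally measurable, and we take the probability space to be complete.

The map $S$ underlies the geometric quantiles of \citet{Chaudhuri96} and \citet{Koltchinskii97}. For the depth, see \citet{VardiZhang00} and \citet{Serfling02}. In infinite dimension, \citet{Chakraborty14} established uniform convergence on compact sets under conditions on $P$. The closest earlier result is Theorem~2.1 of \citet{GYK26}, which states that
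\begin{equation}\label{eq:GYK}
\E\Delta_n\le 4\sqrt\pi/\sqrt n\qquad\text{for every $d$ and every law $P$ on $\R^d$.}
\end{equation}

\paragraph*{Motivation and contribution}
For a continuous law on the line, $\Delta_n$ is twice the Kolmogorov--Smirnov statistic. The inequality of \citet{DKW56}, with the constant of \citet{Massart90}, then reads
\begin{equation}\label{eq:Massart}
\P(\sqrt n\Delta_n>t)\le2e^{-t^2/2},\qquad t>0.
\end{equation}
We ask how much of \eqref{eq:Massart} survives in arbitrary dimension. For the ordinary multivariate distribution function, the univariate exponent cannot be kept with a constant prefactor even in the plane \citep{Kiefer61}. For the spatial distribution function, \eqref{eq:GYK} and the bounded differences inequality give the bound $\exp(-(t-4\sqrt\pi)_+^2/2)$. This exceeds the right side of \eqref{eq:Massart} by a factor that grows exponentially in $t$, and it would do so with any positive constant in place of $4\sqrt\pi$.

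Theorem~\ref{thm:main} removes this factor. Together with the lower bounds in Theorem~\ref{thm:lower}, it determines the worst-case tail asymptotically:
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}\ e^{t^2/2}\sup_{n,\,\mathbb H,\,P}\P(\sqrt n\Delta_n>t)=2,
\end{equation}
and the same holds for $\Delta_n^D$. Inequality \eqref{eq:Massart} itself turns out to be false in high dimension. For each fixed error level, we also obtain the exact worst-case exponential rate in $n$ for $\Delta_n$, with a prefactor that is optimal up to a factor smaller than $2$.

As an application, a simultaneous $95\%$ confidence band for $S$ or $D_S$ can be given the radius $3.32/\sqrt n$. The route through \eqref{eq:GYK} requires about $9.54/\sqrt n$, and the radius $2.71/\sqrt n$ is too small even on the line. Theorem~\ref{thm:local} shows that the depth of outlying points is estimated at a faster rate.

The idea of comparing spatial signs with signs of Gaussian projections is taken from \citet{GYK26}. They symmetrize and use a second-moment inequality. We use instead the first-moment identity \eqref{eq:identity}, familiar from work on Grothendieck's inequality \citep{Rietz74} and on one-bit sensing \citep{Plan13}. It expresses each coordinate of $\widehat S_x-S_x$ as an average of univariate errors with total weight exactly one, so nothing is lost in the exponent. For the maximizing coordinate the averaging measure depends on the data, as in PAC-Bayesian arguments \citep{Catoni07}, and this costs a constant factor. To reach the factor $2$, we show that the coordinates of nearly maximal variance form two small clusters, and we treat each cluster by a replacement argument in the style of \citet{Stein86}. The univariate input is due to \citet{Reeve24}.

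\section{Results}
Let $\kl(q,s)=q\log\frac qs+(1-q)\log\frac{1-q}{1-s}$ and
\[L(\varepsilon)=\inf_{0<s\le1-\varepsilon/2}\kl(s+\varepsilon/2,\,s),\qquad 0\le\varepsilon<2.\]
This function is convex, because $\kl$ is jointly convex. The refined Pinsker inequality \citep[see][]{Fedotov03} states that
\begin{equation}\label{eq:Pinsker}
L(\varepsilon)\ge\varepsilon^2/2+\varepsilon^4/36.
\end{equation}
From $\kl(q,s)\ge q\log(1/s)+q\log q+(1-q)\log(1-q)$ we also get
\begin{equation}\label{eq:Lend}
L(2-\eta)\ge\log(2/\eta)-o(1)\qquad\text{as }\eta\downarrow0.
\end{equation}
Hence $L$ is an increasing bijection from $[0,2)$ onto $[0,\infty)$. We write $Pf=\int f\dint P$, $\G_n=\sqrt n(P_n-P)$ and $\beta=\sqrt{\pi/2-1}=0.7555\ldots$

\begin{Theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for every separable Hilbert space $\mathbb H$, every law $P$ on $\mathbb H$ and every $n\ge1$.
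\begin{enumerate}[(a)]
\item $\E\Delta_n^D\le\E\Delta_n\le 2.14/\sqrt n$.
\item $\P(\Delta_n>\varepsilon)\le12\,e^{-nL(\varepsilon)}\le12\,e^{-n\varepsilon^2/2}$ for all $0<\varepsilon<2$.
\item $\P(\sqrt n\Delta_n>t)\le\big(2+C/\sqrt t\,\big)\,e^{-t^2/2}$ for all $t>0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The proof uses Lemmas~\ref{lem:select}--\ref{lem:uni}, which are proved afterwards.

\emph{Reductions.} Suppose that $\mathbb H$ has infinite dimension, and let $\Pi_d$ project onto the first $d$ vectors of an orthonormal basis. Then $\mathcal S_{\Pi_dv}\to\mathcal S_v$ for every $v$. By dominated convergence, the population and empirical spatial distribution functions of the projected data, evaluated at $\Pi_dx$, converge to $S_x$ and $\widehat S_x$. So $\Delta_n$ is at most the lower limit of the errors of the projected samples. By Fatou's lemma, we may assume that $\mathbb H=\R^d$.

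Fix a unit vector $v$. Given $x$, choose $x_k^\pm\in\mathbb Q^d$ within distance $k^{-2}$ of $x\pm v/k$. Then
\[\tfrac12\big(\mathcal S_{x_k^+-w}+\mathcal S_{x_k^--w}\big)\to\mathcal S_{x-w}\qquad\text{for every $w$, including $w=x$.}\]
Hence the supremum defining $\Delta_n$ can be restricted to $\mathbb Q^d$. For a unit vector $u$, put
\[f_{x,u}(w)=\langle u,\mathcal S_{x-w}\rangle\in[-1,1].\]
Then $\sqrt n\Delta_n$ is the supremum of $\G_nf_{x,u}$ over countably many pairs $(x,u)$. By monotone convergence, it is enough to prove the bounds with $\sqrt n\Delta_n$ replaced by
\[T=\max_{f\in\mathcal F}\G_nf,\]
where $\mathcal F$ is a finite family of functions $f_{x,u}$ that is closed under $u\mapsto-u$. Maximizers over finite families are always chosen to be the first in a fixed enumeration. Let $f_{\hat x,\hat u}$ attain $T$.

\emph{An averaging formula.} Let $\gamma=\mathrm N(0,I_d)$. For a unit vector $u$, define the probability measure
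\[\nu_u(\mathrm dy)=\sqrt{2\pi}\,\langle u,y\rangle_+\,\gamma(\mathrm dy).\]
Splitting $y$ into its components parallel and orthogonal to $v$ gives $\int y\sgn\langle y,v\rangle\,\gamma(\mathrm dy)=\sqrt{2/\pi}\,\mathcal S_v$ for all $v\in\R^d$. The function $|\langle u,y\rangle|\sgn\langle y,v\rangle$ is odd in $y$, so it integrates to zero. Therefore
\begin{equation}\label{eq:identity}
f_{x,u}(w)=\int\sgn\langle y,x-w\rangle\,\nu_u(\mathrm dy).
\end{equation}
Let $F_y$ and $F_{n,y}$ be the true and the empirical distribution function of the variables $\langle y,X_i\rangle$, and let
\[K(y)=2\sup_{s\in\R}\big(F_{n,y}(s)-F_y(s)\big)\ge0.\]
Since $\sgn(s-z)=\mathbf 1_{\{z\le s\}}+\mathbf 1_{\{z<s\}}-1$, formula \eqref{eq:identity} yields
\begin{equation}\label{eq:average}
\G_nf_{x,u}\le\int\sqrt nK\dint\nu_u\qquad\text{for all }x,u.
\end{equation}
Put $Z(y)=nK(y)^2/2$. By Lemma~\ref{lem:uni}(i) and \eqref{eq:Pinsker}, for each $y$ we have $K(y)<2$ almost surely and
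\begin{equation}\label{eq:Ztail}
\P(Z(y)>z)\le\P\big(nL(K(y))>z\big)\le e^{-z},\qquad z\ge0.
\end{equation}

\emph{Proof of (a).} Apply Lemma~\ref{lem:select} to $Z$, with the sure event and $\phi(z)=\sqrt{2z}$. The variable $\phi(\xi)$ in that lemma has tail function $\min(1,2e^{-s^2/2})$. Its second moment is $2+2\log2$, and its mean is
\[m=\sqrt{2\log2}+2\int_{\sqrt{2\log2}}^\infty e^{-s^2/2}\dint s=1.77657\ldots\]
By \eqref{eq:average}, $\E T\le m+\beta\sqrt{2+2\log2-m^2}=2.138\ldots<2.14$.

\emph{Proof of (b).} Let $A=\{T>\sqrt n\,\varepsilon\}$ have probability $p>0$. On $A$, inequality \eqref{eq:average} and the convexity of $L$ give $nL(\varepsilon)\le\int nL(K)\dint\nu_{\hat u}$. Lemma~\ref{lem:select}, applied to $nL(K)$ with $\phi(z)=z$, shows that
\[nL(\varepsilon)\le\log(2/p)+1+\beta.\]
Since $2e^{1+\beta}<12$, this is the first inequality. The second follows from \eqref{eq:Pinsker}.

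\emph{Proof of (c).} By (b), it suffices to treat $t\ge t_0$ for a large universal constant $t_0$. If $n\le t^4/72$, then (b) and \eqref{eq:Pinsker} give $\P(T>t)\le12e^{-2}e^{-t^2/2}<2e^{-t^2/2}$. We may therefore assume that
\begin{equation}\label{eq:nlarge}
1/\sqrt n\le9/t^2.
\end{equation}
Let $\delta=17/t$, which is at most $10^{-4}$ if $t_0$ is large enough. We split $\mathcal F$ according to the variance. Empty subfamilies are ignored.

Let $T_0$ be the maximum of $\G_nf$ over those $f\in\mathcal F$ with $\Var_Pf\le1-\delta$. We use the inequality of \citet{Bousquet02} in the Bernstein form of \citet[Theorem~12.5]{BLM13}. For a finite family with $|f-Pf|\le2$ and $\Var_Pf\le\sigma^2$, it states that the maximum $T_0$ of $\G_nf$ satisfies
\[\P(T_0\ge\E T_0+s)\le\exp\Big(-\frac{s^2}{2\{\sigma^2+(4\E T_0+2s/3)/\sqrt n\}}\Big),\qquad s>0.\]
Here $\E T_0\le3$ by (a). Take $s=t-3$. Then $4\E T_0+2s/3\le t$, so \eqref{eq:nlarge} gives
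\begin{equation}\label{eq:lowvar}
\P(T_0>t)\le\exp\Big(-\frac{(t-3)^2}{2(1-8/t)}\Big)\le e^{-t^2/2-t}.
\end{equation}

Now fix $g=f_{x_0,u_0}\in\mathcal F$ with $\Var_Pg>1-\delta$, and let
\[\mathcal G=\{f_{x,u}\in\mathcal F:\ \Var_Pf_{x,u}>1-\delta,\ \langle u,u_0\rangle\ge0\},\qquad U=\max_{f\in\mathcal G}\G_nf.\]
Every member of $\mathcal F$ with variance above $1-\delta$ lies in $\mathcal G$ or in the family built in the same way from $-g$. In view of \eqref{eq:lowvar}, part (c) follows by a union bound once we show that
\begin{equation}\label{eq:goal}
p:=\P(U>t)\le\big(1+C'/\sqrt t\,\big)e^{-t^2/2}
\end{equation}
with a universal $C'$. We may assume that $p\ge e^{-t^2/2}$.

Let $\psi(s)=s(s-t)_+$, a nondecreasing convex function. By Lemma~\ref{lem:rigid}, every $f_{x,u}\in\mathcal G$ satisfies $\|u-u_0\|\le13\sqrt\delta$ and $\Cov_P(f_{x,u},g)\ge1-5\sqrt\delta$. Lemma~\ref{lem:stein} and \eqref{eq:nlarge} therefore give
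\begin{equation}\label{eq:afterstein}
(1-5\sqrt\delta-18/t)\,p\le(1+1/t)\,\E\psi(U).
\end{equation}

To bound $\E\psi(U)$, let $\tilde u$ be the direction of the maximizer in $U$. Put $\tilde v=\mathcal S_{\tilde u-u_0}$, or $\tilde v=u_0$ if $\tilde u=u_0$. The positive part is subadditive, so $\nu_{\tilde u}\le\nu_{u_0}+13\sqrt\delta\,\nu_{\tilde v}$. Also $\psi(\sqrt nK)\le(2Z-t^2)_+$. By \eqref{eq:average} and Jensen's inequality,
\[\psi(U)\le\int\psi(\sqrt nK)\dint\nu_{u_0}+13\sqrt\delta\;\mathbf 1_{\{U>t\}}\int(2Z-t^2)_+\dint\nu_{\tilde v}.\]
The measure $\nu_{u_0}$ is not random. So, by \eqref{eq:Ztail}, the first integral has expectation at most
\[\int_t^\infty(2s-t)e^{-s^2/2}\dint s=e^{-t^2/2}+\int_t^\infty(s-t)e^{-s^2/2}\dint s\le(1+t^{-2})e^{-t^2/2}.\]
For the second term, use Lemma~\ref{lem:select} with $A=\{U>t\}$ and $\phi(z)=(2z-t^2)_+$. Since $\log(2/p)\le t^2/2+\log2$, we have $\E\phi(\xi)\le2+2\log2$. Since $\phi$ is $2$-Lipschitz, we have $\Var\phi(\xi)\le4$. As $2+2\log2+2\beta<5$, it follows that
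\[\E\psi(U)\le(1+t^{-2})e^{-t^2/2}+65\sqrt\delta\,p.\]
Insert this into \eqref{eq:afterstein} and move the last term to the left. Because $\sqrt\delta=\sqrt{17/t}$, this gives \eqref{eq:goal} when $t_0$ is large enough.
\end{proof}

The first lemma bounds the cost of letting the direction depend on the sample.

\begin{Lemma}\label{lem:select}
Let $Z(y)\ge0$ be a jointly measurable function of $y\in\R^d$ and the sample, with $\P(Z(y)>z)\le e^{-z}$ for all $y$ and all $z\ge0$. Let the unit vector $\hat u$ and the event $A$ be determined by the sample, and let $p=\P(A)>0$. Let $\xi-\log(2/p)$ be standard exponential. If $\phi:[0,\infty)\to[0,\infty)$ is nondecreasing and $\E\phi(\xi)^2<\infty$, then
\[\E\Big(\int\phi(Z)\dint\nu_{\hat u}\ \Big|\ A\Big)\le\E\phi(\xi)+\beta\sqrt{\Var\phi(\xi)}.\]
\end{Lemma}

\begin{proof}
Take $Y\sim\gamma$ independent of the sample. Then $\langle\hat u,Y\rangle$ is standard normal and independent of the sample. So $A'=A\cap\{\langle\hat u,Y\rangle>0\}$ has probability $p/2$. Under $Q=\P(\,\cdot\mid A')$, the variable $W=\sqrt{\pi/2}\,\langle\hat u,Y\rangle$ is positive, with mean $1$ and variance $\beta^2$. The left side of the claim equals $\E_Q\big(W\phi(Z(Y))\big)$. Moreover,
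\[Q(Z(Y)>z)\le\min(1,2e^{-z}/p)=\P(\xi>z).\]
On an enlarged probability space we can thus realize $\xi$ under $Q$ so that $Z(Y)\le\xi$. Then
\[\E_Q\big(W\phi(Z(Y))\big)\le\E\phi(\xi)+\Cov_Q(W,\phi(\xi)),\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

If $f_{x,u}$ has variance close to one, then $P$ is concentrated on a narrow double cone with vertex $x$ and axis $u$, with about half of its mass on each side. The next lemma says that two such cones have nearly the same axis and split the mass in nearly the same way.

\begin{Lemma}\label{lem:rigid}
Let $0<\delta\le10^{-4}$. Suppose that $f=f_{x,u}$ and $g=f_{x',v}$ both have variance at least $1-\delta$ under $P$, and that $\langle u,v\rangle\ge0$. Then
\[\|u-v\|\le13\sqrt\delta\qquad\text{and}\qquad\Cov_P(f,g)\ge1-5\sqrt\delta.\]
\end{Lemma}

\begin{proof}
We have $P(1-f^2)+(Pf)^2\le\delta$. Hence $P(1-|f|)\le\delta$ and $|Pf|\le\sqrt\delta$. Each of the sets $\{f>0\}$ and $\{f<0\}$ has probability at least $(P|f|-|Pf|)/2>0.4$. The same holds for $g$.

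For $0<\theta\le1/5$, let $E_\theta=\{|f|\ge1-\theta,\ |g|\ge1-\theta\}$. Markov's inequality gives $P(E_\theta^c)\le2\delta/\theta$. If $w,w'\in E_\theta$ and $f(w)>0>f(w')$, then
\[\langle u,w'-w\rangle=\langle u,x-w\rangle-\langle u,x-w'\rangle\ge(1-\theta)\big(\|x-w\|+\|x-w'\|\big).\]
The right side is at least $(1-\theta)\|w'-w\|$, so
\begin{equation}\label{eq:cone}
\|u-\mathcal S_{w'-w}\|\le\sqrt{2\theta}.
\end{equation}
The same implication holds with $g,v$ in place of $f,u$.

Suppose that $E_{1/5}$ contained points $w,w'$ with $f(w)>0>g(w)$ and $f(w')<0<g(w')$. Then \eqref{eq:cone} would give $\|u+v\|^2\le8/5$, contradicting $\langle u,v\rangle\ge0$. The lemma is symmetric in $f$ and $g$, so we may assume that
\begin{equation}\label{eq:nested}
\text{no $w\in E_{1/5}$ satisfies $f(w)>0>g(w)$.}
\end{equation}

The set $E_{20\delta}\subseteq E_{1/5}$ has probability at least $0.9$. It therefore contains a point $w$ with $f(w)>0$ and a point $w'$ with $g(w')<0$. By \eqref{eq:nested}, also $g(w)>0$ and $f(w')<0$. Two applications of \eqref{eq:cone} give $\|u-v\|\le2\sqrt{40\delta}\le13\sqrt\delta$.

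On $E_{1/5}$, property \eqref{eq:nested} implies $(f-g)_+\le(1-|f|)+(1-|g|)$. Thus $P(f-g)_+\le2\delta+2P(E_{1/5}^c)\le22\delta$, and
\[P|f-g|=2P(f-g)_+-P(f-g)\le44\delta+2\sqrt\delta.\]
Since $|g-Pg|\le2$, we conclude that
\[\Cov_P(f,g)\ge\Var_Pg-2P|f-g|\ge1-89\delta-4\sqrt\delta\ge1-5\sqrt\delta.\qedhere\]
\end{proof}

Passing from convex moments to tail probabilities by Markov's inequality would lose a constant factor. For a strongly correlated family, the following lemma avoids this loss.

\begin{Lemma}\label{lem:stein}
Let $\mathcal G$ be a finite family of measurable functions with values in $[-1,1]$. Suppose that $g\in\mathcal G$ and $\Cov_P(f,g)\ge\kappa$ for all $f\in\mathcal G$. Then $U=\max_{f\in\mathcal G}\G_nf$ satisfies, for all $t>0$,
\[\Big(\kappa-\frac{2t}{\sqrt n}\Big)\P(U>t)\le\E\Big(\Big(U+\frac2{\sqrt n}\Big)(U-t)_+\Big).\]
\end{Lemma}

\begin{proof}
Put $h=g-Pg$, so that $2+h\ge0$. Let $X'\sim P$ be independent of the sample, and let $U_i$ be the value of $U$ after $X_i$ is replaced by $X'$. Exchanging $X_i$ and $X'$ and using $Ph=0$, we get
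\[\E\big(h(X_i)(U-t)_+\big)=\E\Big((2+h(X'))\big\{(U_i-t)_+-(U-t)_+\big\}\Big).\]
If $\hat f$ attains $U$, the term in braces is at least $n^{-1/2}\mathbf 1_{\{U>t\}}(\hat f(X')-\hat f(X_i))$. Integrating out $X'$ gives
\[\E\big(h(X_i)(U-t)_+\big)\ge n^{-1/2}\,\E\Big(\mathbf 1_{\{U>t\}}\big\{\kappa-2(\hat f(X_i)-P\hat f)\big\}\Big).\]
Sum over $i$ and divide by $\sqrt n$ to obtain
\[\E\big((\G_ng)(U-t)_+\big)\ge\E\big(\mathbf 1_{\{U>t\}}(\kappa-2U/\sqrt n)\big).\]
It remains to use $\G_ng\le U$ and $U\mathbf 1_{\{U>t\}}=t\mathbf 1_{\{U>t\}}+(U-t)_+$.
\end{proof}

Part (i) of the last lemma is contained in Theorem~1 of \citet{Reeve24}. We include a version of his martingale proof, which also yields part (ii).

\begin{Lemma}\label{lem:uni}
Let $F_n$ be the empirical distribution function of $n$ independent real variables with distribution function $F$. For $0<\varepsilon<2$, $0<\lambda\le1$ and $z>0$,
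\begin{enumerate}[(i)]
\item $\P\big(2\sup_s(F_n(s)-F(s))>\varepsilon\big)\le e^{-nL(\varepsilon)}$,
\item $\P\big(\sup_s(|F_n(s)-F(s)|-\lambda F(s))>z/(\lambda n)\big)\le2e^{-z}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By the quantile transformation, we may assume that the variables are uniform on $(0,1)$. For $s'<s$, given $F_n$ on $[s,1]$, the count $nF_n(s')$ is binomial with parameters $nF_n(s)$ and $s'/s$. So for $a>0$, the process $(1+a)^{-n}(1+a/s)^{nF_n(s)}$ is a reverse martingale with mean one. By Doob's inequality, with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:Doob}
F_n(s)\le\frac{\log(1+a)+z/n}{\log(1+a/s)}\qquad\text{for all }0<s\le1.
\end{equation}

(i) Let $b=\varepsilon/2$. The function $s\mapsto\kl(s+b,s)$ tends to infinity as $s\downarrow0$, and its derivative tends to $+\infty$ as $s\uparrow1-b$. It therefore attains its minimum $L(\varepsilon)$ at some $s_*\in(0,1-b)$. Put
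\[H(s,a)=(s+b)\log(1+a/s)-\log(1+a).\]
For $s<1-b$, the maximum of $H(s,\cdot)$ is $\kl(s+b,s)$, attained at $a=b/(1-s-b)$. Fix $a=b/(1-s_*-b)$. Then $H(s,a)\le\kl(s+b,s)$ with equality at $s_*$, so $\partial_sH(s_*,a)=0$. Further,
\[\partial_s^2H(s,a)=\frac{a\{ab+(2b-a)s\}}{s^2(s+a)^2},\qquad\lim_{s\to\infty}\partial_sH(s,a)=0.\]
On $(0,\infty)$, the derivative $\partial_sH$ thus first increases strictly, and afterwards it can only decrease through positive values. So it is negative before $s_*$ and positive after $s_*$. Hence $H(s,a)\ge L(\varepsilon)$ for all $s>0$. With $z=nL(\varepsilon)$, the right side of \eqref{eq:Doob} is then at most $s+b$.

(ii) Take $a=z/(\lambda n)$ in \eqref{eq:Doob}. The bounds $\log(1+a)\le a$ and $1/\log(1+a/s)\le s/a+1/2$ give $F_n(s)\le(1+\lambda)s+z/(\lambda n)$.

For the other side, take $a=e^{2\lambda}-1$. The function
\[r\mapsto\frac1{\log(1+a/r)}=\frac1a\int_0^1r^{1-\theta}(r+a)^\theta\dint\theta\]
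is concave. At $r=1$ it has value $1/(2\lambda)$ and slope $(1-e^{-2\lambda})/(4\lambda^2)\ge(1-\lambda)/(2\lambda)$. Its value at $1-s$ is thus at most $(1-(1-\lambda)s)/(2\lambda)$. Applying \eqref{eq:Doob} to the sample reflected about $1/2$ gives $1-F_n(s)\le1-(1-\lambda)s+z/(2\lambda n)$. A union bound over the two sides proves (ii).
\end{proof}

We now turn to lower bounds. Part (a) below and Theorem~\ref{thm:main}(c) together prove \eqref{eq:limit}, both for $\Delta_n$ and for $\Delta_n^D$.

\begin{Theorem}\label{thm:lower}
\begin{enumerate}[(a)]
\item Let $P$ be an atomless law on a line in $\mathbb H$. For $t>0$ and $0<\varepsilon<2$,
\begin{align*}
&\liminf_{n\to\infty}\sqrt n\,\E\Delta_n^D\ge\sqrt{2\pi}\log2=1.737\ldots,\\
&\liminf_{n\to\infty}\P(\sqrt n\Delta_n^D>t)\ge2e^{-t^2/2}-2e^{-2t^2},\\
&\lim_{n\to\infty}n^{-1}\log\P(\Delta_n>\varepsilon)=-L(\varepsilon).
\end{align*}
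\item For $t=1.3$, there are $n$, $d$ and a law $P$ on $\R^d$ with $\P(\sqrt n\Delta_n^D>t)>2.1\,e^{-t^2/2}$.
\item The factor $12$ in front of $e^{-nL(\varepsilon)}$ in Theorem~\ref{thm:main}(b) cannot be replaced by a number below $4+2\sqrt2=6.82\ldots$
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $B$ be a standard Brownian bridge.

(a) Identify the line with $\R$, and let $F$ and $F_n$ be the true and empirical distribution functions. At a fixed point $x$ of the line, $S_x=2F(x)-1$ and almost surely $\widehat S_x=2F_n(x)-1$. If $F(x)\ne1/2$, the depth error at $x$ equals $2|F_n(x)-F(x)|$ with probability tending to one. Apply the central limit theorem at finitely many such points, and let their values of $F$ become dense in $[0,1]$. This bounds the two lower limits by the mean and by the tail probability of $2\sup|B|$. The first two claims now follow from Kolmogorov's formula
\[\P(2\sup|B|>t)=2\sum_{k\ge1}(-1)^{k-1}e^{-k^2t^2/2}.\]
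If $F(x)=s\in(0,1-\varepsilon/2)$, then $n^{-1}\log\P(F_n(x)>s+\varepsilon/2)\to-\kl(s+\varepsilon/2,s)$ by Cram\'er's theorem. Optimizing over $s$ and using Theorem~\ref{thm:main}(b) gives the third claim.

(b) Let $X_i=M^{V_i}\Theta_i$, where $M>1$, the $V_i$ are uniform on $(0,1)$, the $\Theta_i$ are uniform on $\{\pm e_1,\ldots,\pm e_d\}$, and all these variables are independent. Let $F_n$ be the empirical distribution function of the $V_i$. Fix $s\in(0,1)$. Almost surely, for every unit vector $v$ and $x=M^sv$,
\[S_x\to sv,\qquad\widehat S_x\to F_n(s)v-R_s\quad\text{as }M\to\infty,\qquad\text{where }R_s=\frac1n\sum_{i:V_i>s}\Theta_i.\]
For fixed $n$, the $\Theta_i$ are pairwise orthogonal with probability tending to one as $d\to\infty$. In that case $\|R_s\|=\sqrt{(1-F_n(s))/n}$. If also $F_n(s)\ge n^{-1/2}$, then two opposite choices of $v$ collinear with $R_s$ give the limits $F_n(s)\pm\|R_s\|$ for $\|\widehat S_x\|$. Consequently,
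\[\liminf_{M\to\infty}\sqrt n\Delta_n^D\ge\sqrt n\,|F_n(s)-s|+\sqrt{1-s'}\,\Big|_{s'=F_n(s)}.\]
Use this for finitely many $s$. Let $M$, then $d$, then $n$ tend to infinity, and finally let the set of values $s$ become dense. We obtain
\[\sup_{n,d,P}\P(\sqrt n\Delta_n^D>1.3)\ge1-q,\qquad q=\P\Big(\sup_{0\le s\le1}\big(|B(s)|+\sqrt{1-s}\big)\le1.3\Big).\]

It remains to bound $q$. By concavity, $\sqrt{1-s}\ge1-2s/3$ on $[0,3/4]$. With $k=29/9$, the event defining $q$ therefore implies $|B(s)|\le0.3\,(1+(k-1)s)$ on this interval. A comparison of covariances shows that
\[\widetilde B\Big(\frac{ks}{1+(k-1)s}\Big)=\frac{\sqrt k\,B(s)}{1+(k-1)s}\]
defines another standard Brownian bridge. So the event implies $|\widetilde B|\le c$ on $[0,\tau]$, where $c^2=0.29$ and $\tau=29/32$. On $[0,\tau]$, the law of the bridge has density at most $(1-\tau)^{-1/2}$ with respect to Wiener measure. By the classical alternating series, Brownian motion stays in $[-c,c]$ up to time $\tau$ with probability at most $(4/\pi)e^{-\pi^2\tau/(8c^2)}$. Hence
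\[q\le\sqrt{32/3}\;\frac4\pi\,e^{-25\pi^2/64}<0.09.\]
Since $2.1\,e^{-1.3^2/2}<0.903$, the claim follows.

(c) Let $n=1$, and let $P$ put mass $1-a$ at the origin and mass $a/d$ at each of $e_1,\ldots,e_d$. With probability $a$, we have $X_1=e_j$ for some $j$. For $x=re_j$ with $r\uparrow1$, we then have $\widehat S_x=-e_j$ and
\[\langle e_j,S_x\rangle\to1-a+\frac{a(d-1)}{\sqrt2\,d}-\frac ad.\]
So $\P(\Delta_1>2-\eta)\ge a$ whenever $a<(2+\sqrt2)\eta<1$ and $d$ is large enough. By \eqref{eq:Lend}, $e^{-L(2-\eta)}\le(1+o(1))\eta/2$ as $\eta\downarrow0$. Comparing the two bounds proves (c).
\end{proof}

In outlier detection, the points of interest have small depth. There the rate improves, again without any dependence on the dimension.

\begin{Theorem}\label{thm:local}
In the setting of Theorem~\ref{thm:main}, for all $0<\lambda\le1$ and $1/n\le r\le1$,
\begin{align*}
&\E\sup_{x\in\mathbb H}\big(|D_S(x,P_n)-D_S(x,P)|-\lambda D_S(x,P)\big)_+\le\frac7{\lambda n},\\
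&\E\sup_{x:\,D_S(x,P)\le r}|D_S(x,P_n)-D_S(x,P)|\le8\sqrt{\frac rn}.
\end{align*}
\end{Theorem}

\begin{proof}
The second bound follows from the first with $\lambda=(nr)^{-1/2}$. For the first, projection and Fatou's lemma again allow us to assume that $\mathbb H=\R^d$. Put $g_{x,u}=(1+f_{x,u})/2$, so that $D_S(x,Q)=2\min_{\|u\|=1}Qg_{x,u}$ for every law $Q$. By \eqref{eq:identity},
\[Pg_{x,u}=\frac12\int\big\{F_y(\langle y,x\rangle)+F_y(\langle y,x\rangle-)\big\}\,\nu_u(\mathrm dy),\]
and the same formula holds for $P_n$ with $F_{n,y}$. Define
\[N(y)=\sup_{s\in\R}\big(|F_{n,y}(s)-F_y(s)|-\lambda F_y(s)\big)\ge0,\qquad\Gamma=\sup_{\|u\|=1}\int N\dint\nu_u.\]
For all $x$ and $u$, we then have
\[(1-\lambda)Pg_{x,u}-\Gamma\le P_ng_{x,u}\le(1+\lambda)Pg_{x,u}+\Gamma.\]
Minimizing over $u$ gives $|D_S(x,P_n)-D_S(x,P)|\le\lambda D_S(x,P)+2\Gamma$.

By Lemma~\ref{lem:uni}(ii), the function $Z=(\lambda nN-\log2)_+$ satisfies the assumption of Lemma~\ref{lem:select}. By continuity in $u$, the variable $\Gamma$ is an increasing limit of maxima over finitely many directions. Lemma~\ref{lem:select} with $p=1$ and $\phi(z)=z$ therefore gives $\lambda n\,\E\Gamma\le2\log2+1+\beta<3.5$.
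\end{proof}

\begin{Remark}
The exponent $L$ and the limit in \eqref{eq:limit} are exact. The best universal bound on $\sqrt n\,\E\Delta_n$ is only located between $1.737$ and $2.14$, and the best factor in front of $e^{-t^2/2}$ that is valid for all $t$ is only located between $2.1$ and $12$. The constant $C$ produced by the proof is large, so Theorem~\ref{thm:main}(b) is the bound to use at customary confidence levels. We do not know whether \eqref{eq:Massart} holds without any error term, in every dimension, for all $t$ above a universal threshold.
\end{Remark}

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Bousquet(2002)]{Bousquet02}
Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Acad. Sci. Paris, Ser. I} 334, 495--500.

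\bibitem[Catoni(2007)]{Catoni07}
Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. Institute of Mathematical Statistics.

\bibitem[Chakraborty and Chaudhuri(2014)]{Chakraborty14}
Chakraborty, A. and Chaudhuri, P. (2014). The spatial distribution in infinite dimensional spaces and related quantiles and depths. \emph{Ann. Statist.} 42, 1203--1231.

\bibitem[Chaudhuri(1996)]{Chaudhuri96}
Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. \emph{J. Amer. Statist. Assoc.} 91, 862--872.

\bibitem[Dvoretzky et~al.(1956)]{DKW56}
Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.} 27, 642--669.

\bibitem[Fedotov et~al.(2003)]{Fedotov03}
Fedotov, A.~A., Harremo\"es, P. and Tops{\o}e, F. (2003). Refinements of Pinsker's inequality. \emph{IEEE Trans. Inform. Theory} 49, 1491--1498.

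\bibitem[Gnettner et~al.(2026)]{GYK26}
Gnettner, F., Yeon, H. and Kokoszka, P. (2026). Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092.

\bibitem[Kiefer(1961)]{Kiefer61}
Kiefer, J. (1961). On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm. \emph{Pacific J. Math.} 11, 649--660.

\bibitem[Koltchinskii(1997)]{Koltchinskii97}
Koltchinskii, V.~I. (1997). M-estimation, convexity and quantiles. \emph{Ann. Statist.} 25, 435--477.

\bibitem[Massart(1990)]{Massart90}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.

\bibitem[Plan and Vershynin(2013)]{Plan13}
Plan, Y. and Vershynin, R. (2013). Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. \emph{IEEE Trans. Inform. Theory} 59, 482--494.

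\bibitem[Reeve(2024)]{Reeve24}
Reeve, H.~W.~J. (2024). A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651.

\bibitem[Rietz(1974)]{Rietz74}
Rietz, R.~E. (1974). A proof of the Grothendieck inequality. \emph{Israel J. Math.} 19, 271--276.

\bibitem[Serfling(2002)]{Serfling02}
Serfling, R. (2002). A depth function and a scale curve based on spatial quantiles. In Y.~Dodge (ed.), \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, 25--38. Birkh\"auser.

\bibitem[Stein(1986)]{Stein86}
Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.

\bibitem[Vardi and Zhang(2000)]{VardiZhang00}
Vardi, Y. and Zhang, C.-H. (2000). The multivariate $L_1$-median and associated data depth. \emph{Proc. Natl. Acad. Sci. USA} 97, 1423--1426.

\end{thebibliography}
\end{document}
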